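# Nonlinear Temporal Difference Fixed Points Are Intractable at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed features, the on-policy temporal difference (TD) fixed point is easy to compute. Two-timescale networks keep this property by training the features on a surrogate loss, so that the value estimates never influence the representation. In this work, we determine what it costs to remove that separation. We consider networks made of any number of copies of a smooth unit under a linear head, and ask for parameters at which the expected TD update of the features is at most $\varepsilon$. For horizon $H=1/(1-\gamma)$ and $\varepsilon$ below a fixed inverse power of $H$, we prove that every algorithm needs $\varepsilon^{-c\sqrt H}$ evaluations of the unit. This holds even if the algorithm knows the environment and may return a network of unlimited width. Under a cryptographic assumption, no polynomial-time algorithm exists even when the code of the unit is given. For TD($\lambda$) we identify the exact exponent of the number of parallel rounds. It equals $\pi/\arccos\kappa$, where $\kappa=\gamma(1-\lambda)/(1-\gamma^2\lambda)$.

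## 1 INTRODUCTION

The basic guarantee for training a smooth model on a loss is that gradient descent reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps, whatever the model. For policy evaluation, the counterpart of a stationary point is a point where the expected TD update (Sutton, 1988) vanishes. Linear on-policy TD converges to such a point, while nonlinear TD can diverge (Tsitsiklis and Van Roy, 1997).

Positive results for the nonlinear case either restrict the problem or change the goal. They assume a reversible or sufficiently reversible chain (Ollivier, 2018; Brandfonbrener and Bruna, 2020), a wide two-layer network under particular scalings (Cai et al., 2019; Zhang et al., 2020), or a structured family of environments (Li et al., 2026). Nonlinear gradient TD reaches stationary points of a projected Bellman error (Maei et al., 2009; Wang et al., 2021), which need not be fixed points. The two-timescale networks (TTNs) of Chung et al. (2019) solve the TD equation only for a fast linear head, and train the features slowly on another loss. As those authors point out, the value estimation problem then has no influence on the representation.

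In this work, we ask whether some algorithm could restore that influence and remain efficient. The linear head gives a reason for hope. If many copies of a network are placed under it, the TD error is a linear, monotone function of the distribution of the copies. We show that this is not enough. The exponent of $1/\varepsilon$ must grow like the square root of the horizon, for every algorithm and every width.

Exponential lower bounds are known for general fixed points (Hirsch et al., 1989) and for local min-max points (Daskalakis et al., 2021). Those problems ask for a single point, whereas a wide network may answer with a mixture of arbitrarily many. Carmon et al. (2020) proved the $\varepsilon^{-2}$ lower bound for stationary points of a loss. From that literature (see also Nemirovski, 1994) we take the device of a chain of random directions that are revealed one at a time. Our cryptographic result uses the Sink-of-Verifiable-Line problem (Abbot et al., 2004; Bitansky et al., 2015). The new ingredient is a unit whose copies signal to one another through the TD error, which forces every self-consistent mixture to concentrate at the end of the chain.

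The lower bounds are our main contribution. To show that their exponent is exact, we also analyze a two-timescale algorithm based on simplicial decomposition (Lawphongpanich and Hearn, 1984). Its analysis rests on a quasi-orthogonality estimate of the kind Feischl (2022) proved for nested subspaces, which we obtain by a multiplier argument in the style of Zames and Falb (1968).

## 2 BACKGROUND

A fixed policy induces a Markov chain $P$ on a finite set $\mathcal S$, with stationary distribution $d$, reward $r$ and value function $V_\pi=(I-\gamma P)^{-1}r$. Throughout, $\gamma\in(0,1)$ and $\lambda\in[0,1)$. For functions on $\mathcal S$ we write $\langle u,v\rangle=\sum_s d(s)u(s)v(s)$, with norm $\|\cdot\|$. Stationarity gives $\|P\|\le1$.

The expected TD($\lambda$) error of an estimate $V$, meaning the expected $\lambda$-return minus $V$, is

$$\delta=M(V_\pi-V),\qquad M=(I-\gamma\lambda P)^{-1}(I-\gamma P).\tag{1}$$

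Our bounds are stated in terms of

$$H=\frac1{1-\gamma},\qquad \kappa=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda},\qquad p=\frac{\pi}{\arccos\kappa}.\tag{2}$$

The exponent $p$ tends to $2$ as $\gamma\to0$ or $\lambda\to1$. For $\lambda=0$ it is at most $\pi\sqrt{H/2}$, and is asymptotic to this value as $\gamma\to1$.

## 3 WIDE NETWORKS AND THEIR FIXED POINTS

A *unit* is a parametrized function $f_\theta:\mathcal S\to\mathbb R$. It may be one neuron or an entire deep network. As in the analysis of TTNs, $\theta$ is kept in a compact convex set $\Theta$, with Euclidean projection $\Gamma$.

**Assumption 1:** The chain is ergodic and $|V_\pi(s)|\le1$ for all $s$.

**Assumption 2:** For every $s$, on $\Theta$ we have $|f_\theta(s)|\le1$ and $|\nabla f_\theta(s)|\le1$, and $\nabla f_\theta(s)$ is $1$-Lipschitz in $\theta$.

A network of width $n$ is $V=\sum_{i=1}^n w_if_{\theta_i}$, where the head $w$ is a probability vector. Regularized least-squares heads are treated in Section 5. With $\delta$ from (1), the TD update direction of unit $i$ and its projected version are

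$$g_i=\sum_s d(s)\delta(s)\nabla f_{\theta_i}(s),\qquad G(\theta_i,g_i)=\Gamma(\theta_i+g_i)-\theta_i .$$

We call the network an **$\varepsilon$-fixed point** if

$$\sum_i w_i\,|G(\theta_i,g_i)|^2\le\varepsilon^2.\tag{3}$$

Exact fixed points exist at every width, by Brouwer's theorem. We impose no equation on the head, which only strengthens the lower bounds.

An algorithm is given $P$, $r$ and $\Theta$. In each *round* it queries up to $W$ parameter vectors $\theta$, and receives $f_\theta(s)$ and $\nabla f_\theta(s)$ for all $s$. It may use randomness and unlimited computation, and may output a network of any width, including units it never queried. We call it *successful* if it returns an $\varepsilon$-fixed point with probability at least $1/10$ on every instance satisfying Assumptions 1 and 2. Replay, target networks, restarts and least-squares solves all fit this model.

The hard unit encodes a position in the depth-first traversal of a large tree. Each node has a secret key. A unit can enter a node only when its parameters correlate with the key, and its output there reveals the next key. This makes the traversal sequential.

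The difficulty is that a wide network could spread its units along the traversal, so that the forces on them nearly cancel. We prevent this by having each unit broadcast the keys of all its ancestors. These keys appear in the TD error, and the error writes them into the parameters of all other units. A rotation in the Markov chain then makes it profitable for lagging units to catch up. Level by level, the whole mixture is driven to a single leaf, and only the last leaf is self-consistent.

## 4 COMPLEXITY OF FINDING A FIXED POINT

Three features of the results deserve mention before the statements.

1. The hardness is not statistical. The environment is known and evaluation is on-policy.
2. The unit is hidden on an entire neighbourhood of each query. Higher derivatives, where they exist, would therefore not help.
3. The hard instances are small. For fixed $\gamma$ and $\lambda$, their size is polylogarithmic in $1/\varepsilon$.

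Proofs are in Appendices B and C.

**Theorem 1.** *(a) Fix $\gamma$, $\lambda$, $q\in(0,p)$ and $k\ge1$. For all sufficiently small $\varepsilon$, every successful algorithm with $W\le\varepsilon^{-k}$ needs at least $\varepsilon^{-q}$ rounds. This holds on instances with $\operatorname{polylog}(1/\varepsilon)$ states and parameters per unit.*

*(b) There are absolute constants $c,C>0$ such that, for $\lambda=0$, $H\ge16$ and $\varepsilon\le H^{-C}$, every successful algorithm needs at least $\varepsilon^{-c\sqrt H}$ queries. This holds on instances with $\operatorname{poly}(H,\log(1/\varepsilon))$ states and parameters per unit.*

The next result removes the black box. Call an instance *explicit* if its data, including $f_\theta(s)$ and $\nabla f_\theta(s)$, are given by programs that compute them to any number of bits in polynomial time.

An instance of Sink-of-Verifiable-Line (SVL) consists of circuits $\mathrm{Succ}$ and $\mathrm{Ver}$, a string $x_0\in\{0,1\}^n$ and an integer $T_0\le2^n$. It is promised that for $t\le T_0$, $\mathrm{Ver}(x,t)=1$ exactly when $x=\mathrm{Succ}^t(x_0)$. The task is to find $\mathrm{Succ}^{T_0}(x_0)$. SVL has no polynomial-time algorithm if sub-exponentially secure indistinguishability obfuscation and injective one-way functions exist (Bitansky et al., 2015).

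**Theorem 2.** *SVL reduces in polynomial time to finding an $\varepsilon$-fixed point, of any width, for an explicit TD(0) instance satisfying Assumptions 1 and 2. The horizon, $1/\varepsilon$, and the numbers of states and of parameters per unit are polynomial in $n$.*

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 (Appendix A) with $W=\lceil160/\varepsilon^2\rceil$ returns an $\varepsilon$-fixed point within $\lceil(60\sqrt p/\varepsilon)^p\rceil$ rounds, with probability at least $4/5$.*

The round complexity with polynomially many queries per round is therefore $\varepsilon^{-p+o(1)}$. Theorem 1(b) is also tight up to the constant $c$.

## 5 CONSEQUENCES

**The value of separation.** A TTN makes a smooth surrogate loss $\varepsilon$-stationary with $O(\varepsilon^{-2})$ queries, and its head requires no further ones. Asking instead that the features be stationary for the TD update changes the exponent from $2$ to $p$. For TD(0) with $\gamma=0.99$, we have $p\approx22.2$.

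**Eligibility traces.** Since $1-\kappa=(1-\gamma)(1+\gamma\lambda)/(1-\gamma^2\lambda)$, the exponent is of order $\sqrt{1+H(1-\lambda)}$. It stays bounded as the horizon grows exactly when $1-\lambda=O(1/H)$. At $\gamma=0.99$, taking $\lambda=0.9$ gives $p\approx5.5$. For every discount, $\lambda\ge\gamma$ gives $p<2.56$.

**Least-squares heads.** The regularized LSTD head with parameter $\nu$ is the vector $w\in\mathbb R^n$ that solves $\langle\delta,f_{\theta_i}\rangle=\nu n w_i$ for all $i$. Its entries may be negative, so we read (3) with $|w_i|$ in place of $w_i$ and $\operatorname{sgn}(w_i)g_i$ in place of $g_i$.

**Corollary 1.** *For networks with this head, Theorem 1(a) holds for every fixed $\nu\in(0,1/8]$, and Theorem 1(b) holds for $\nu\in[1/H,1/8]$.*

## 6 DISCUSSION AND CONCLUSION

We showed that the general guarantee enjoyed by gradient descent has no polynomial analogue for on-policy TD, however wide the network. An efficient method must use long traces, exploit structure beyond smoothness, or aim for something other than a TD fixed point of the features. TTNs take the third route.

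The results have limits. The hard unit is smooth and can be made efficiently computable, but it is not a standard architecture. The bounds concern reaching a fixed point, and do not say that $V_\pi$ is hard to approximate by other means. Unregularized heads with unbounded weights are not covered. Finally, the exponent is exact for rounds, while for total queries we place it only between $p$ and $p+2$.

## A A MATCHING ALGORITHM

**Algorithm 1** Two-timescale training with a growing list of units

1. Start a list with one arbitrary $\theta\in\Theta$.
2. For $t=0,1,2,\dots$:
   - Query the units most recently added.
   - *Fast step.* Find a probability vector $w$ on the list such that $V_t=\sum_iw_if_{\theta_i}$ and its error $\delta_t$ satisfy $\langle\delta_t,f_{\theta_i}-V_t\rangle\le0$ for every listed $i$.
   - If (3) holds, return this network.
   - *Slow step.* Draw $W$ indices independently from $w$. For each index $i$ drawn, append $\theta_i+\frac14G(\theta_i,g_i)$ to the list.

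The fast step computes a fixed point of linear TD($\lambda$) projected onto the simplex. Such a point exists by Brouwer's theorem, and finding it uses no queries.

## B PROOFS OF THE LOWER BOUNDS

### B.1 Definitions & Notations

- We write $|\cdot|$ for Euclidean norms. Complex spaces are treated as real ones, with $\langle x,y\rangle=\operatorname{Re}\sum_jx_j\bar y_j$.

- For $t\in(0,1]$, the projected update satisfies
$$\langle g,G(\theta,g)\rangle\ge|G(\theta,g)|^2,\qquad t|G(\theta,g)|\le|G(\theta,tg)|\le|G(\theta,g)|.\tag{4}$$
The first inequality is the variational characterization of $\Gamma$. The others are Theorem 10.9 of Beck (2017). On a product set, $G$ is computed block by block.

- For $\beta\in(0,1]$ and $|z|\le1$,
$$(1-z)^\beta=1-\sum_{n\ge1}a_nz^n,\qquad a_n\ge0,\quad a_1=\beta,\quad\sum_na_n=1.\tag{5}$$

- The operator $M$ is the following function evaluated at $P$:
$$M(z)=\frac{1-\gamma z}{1-\gamma\lambda z}=\frac{1-\gamma^2\lambda}{1-\gamma^2\lambda^2}\Big(1-\kappa\,\frac{z-\gamma\lambda}{1-\gamma\lambda z}\Big).\tag{6}$$
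The last fraction maps the unit disc onto itself, so $\sup_{|z|<1}\arg M(z)=\arcsin\kappa=(1-2/p)\pi/2$.

**Lemma 1.** *Let $\psi\in(0,\pi/2)$ and $\beta\in(0,1]$ satisfy $\varsigma:=\psi-(1-\beta)\pi/2>0$. For every $b\ge2$ there are unit vectors $e_0,\dots,e_b\in\mathbb C^{b+1}$ with*

$$\langle e^{\mathrm i\psi}e_k,\;e_j-e_k\rangle\ge\mu:=\varsigma^2b^{-\beta}/5\qquad\text{for all }j<k.\tag{7}$$

*Proof.* Take $e_j=(\sqrt{a_n}\,e^{-\mathrm inj\varsigma/b})_{n\ge1}$, and embed the complex span of these vectors isometrically in $\mathbb C^{b+1}$. Put $u=(k-j)\varsigma/b\in[\varsigma/b,\varsigma]$. By (5), the left side of (7) equals

$$-\operatorname{Re}\big[e^{\mathrm i\psi}(1-e^{-\mathrm iu})^\beta\big]=\big(2\sin\tfrac u2\big)^\beta\sin\big(\varsigma-\tfrac{\beta u}2\big)\ge\Big(\frac{2\varsigma}{\pi b}\Big)^\beta\frac\varsigma\pi\ge\mu.\qquad\square$$

### B.2 The Hard Unit

Fix the data of Lemma 1, noting that $\mu<1$, and a depth $L\ge1$. For $1\le l\le L$, set

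$$\chi=\cos\psi,\quad\rho=\frac{\mu}{\mu+32\chi},\quad\sigma_l=\rho^{(l-1)/2},\quad\Omega=\Big\lceil\frac{C_0bL}{\mu\chi}\Big\rceil,\quad\eta_l=\Omega^{-13}\sigma_l .$$

Constants in $O(\cdot)$ below are absolute and independent of $C_0$, which is a sufficiently large absolute constant. In particular $L/\rho\le\Omega$.

**The tree.** The root is internal, and every internal node has children with digits $0,\dots,b$. A child is internal exactly when its digit is less than $b$ and its depth is less than $L$. Number the nodes $0,\dots,N$ in depth-first preorder, so that $b^L\le N\le3b^L$. Node $N$ is the last child of the root, and we call it the *goal*.

Write $|a|$ for the depth of node $a$, write $a[l]$ for its ancestor at depth $l\le|a|$, and write $\mathcal T_a$ for its subtree. If $a$ is internal, then $a+1$ is its first child. If $a\ne N$ is a leaf, then $a+1$ is the next sibling of $a$ or of its parent.

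**Outputs of the nodes.** Every node has a *key*, a unit vector $u_a\in\mathbb R^K$. Node $a$ broadcasts the keys of

$$E(a)=\{a[1],\dots,a[|a|]\}\cup\{a+1\},$$

where $a+1$ is omitted for the goal.

Let $X=\bigoplus_{l=1}^LX_l$, where level $X_l$ is the sum of a position part $\mathbb R^K\otimes\mathbb C^{b+1}$ and a key part $\mathbb R^K$. Let $A$ multiply position parts by $e^{\mathrm i\psi}$ and fix key parts, so that $\langle Ax,x\rangle\ge0$. Define $F_a\in X$ by

$$F^{\rm pos}_{a,l}=\begin{cases}\sigma_l\,u_{a[l-1]}\otimes e_{\operatorname{digit}(a[l])},&l\le|a|,\\0,&l>|a|,\end{cases}\qquad F^{\rm key}_{a,l}=-\Omega^{-2}\sigma_l\sum_{c\in E(a),\,|c|=l}u_c .$$

The last sum has at most two terms, so $|F_{a,l}|\le2\sigma_l$.

**Parameters.** Let $\theta=(x,y)$ with $x\in X$ and $y=(y_1,\dots,y_L)\in(\mathbb R^K)^L$. Set

$$\Theta=\{|x_l|\le3\sigma_l,\ |y_l|\le\sigma_l\text{ for all }l\},\qquad\Phi(\theta)=x+\Omega^{-4}y,$$

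where $y_l$ is placed in the key part of $X_l$. We say that $\theta$ **knows** a non-root node $c$ if $\langle y_{|c|},u_c\rangle\ge\eta_{|c|}/2$.

Fix a nonincreasing, piecewise polynomial $C^2$ function $\Psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The bonus, penalty and utility of node $a$ are

$$h_a=2\chi\sum_{l\le|a|}\sigma_l^2,\qquad\operatorname{pen}_a(\hat y)=\Omega^5\sum_{l\le|a|}\sigma_l^2\,\Psi\Big(\frac{\langle\hat y_l,u_{a[l]}\rangle}{\eta_l}\Big),$$

$$U_a(z,\hat y)=\langle z,F_a\rangle+h_a-\operatorname{pen}_a(\hat y).$$

For a set $\mathcal U$ of nodes that contains the root and is closed under taking parents, define

$$B_{\mathcal U}(\theta)=\min_{z,\hat y}\Big\{\max_{a\in\mathcal U}U_a(z,\hat y)+\frac{|z|^2}{2\Omega^4}-\langle z,x\rangle+\frac{\Omega^{32}}2|\hat y-y|^2\Big\}.\tag{8}$$

Write $B$ for this function when $\mathcal U$ is the whole tree. The hard unit will be an affine image of $(\Phi,B)$. We record three properties, valid for any keys.

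**C1 (differences are local).** Let $v$ be internal with $|v|=l-1$, and let $a,a'\in\mathcal T_v$. Then $F_a-F_{a'}$ has zero position part at levels $j<l$. It has zero key part at levels $j<l-1$, because the successor of any node of $\mathcal T_v$ has depth at least $l-1$. Since $\Omega^{-2}/\rho\le1$, every $z$ with $|z_j|\le t\sigma_j$ for all $j$ satisfies

$$|\langle z,F_a-F_{a'}\rangle|=O(tL\sigma_l^2).$$

**C2 (smoothness).** The Hessian of $\operatorname{pen}_a$ is block diagonal with norm $O(\Omega^{31})$. Hence

$$J(z,\hat y)=\max_{a\in\mathcal U}U_a(z,\hat y)+\frac{|z|^2}{2\Omega^4}+\frac{\Omega^{32}}2|\hat y|^2$$

is $\Omega^{-4}$-strongly convex, and its conjugate $J^*$ has an $\Omega^4$-Lipschitz gradient. Because $B_{\mathcal U}=\Omega^{32}|y|^2/2-J^*(x,\Omega^{32}y)$, the gradient of $B_{\mathcal U}$ exists and is $\Omega^{69}$-Lipschitz.

**C3 (gradients).** Let $\theta\in\Theta$ and let $(z,\hat y)$ be the minimizer in (8). The optimality conditions give a probability vector $q$, supported on the maximizing nodes, such that

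$$-\nabla_xB_{\mathcal U}=z=\Omega^4\Big(x-\sum_aq_aF_a\Big),\qquad\nabla_yB_{\mathcal U}=\Omega^{32}(y-\hat y)=-\sum_aq_a\nabla\operatorname{pen}_a(\hat y).$$

Thus $\nabla_{y_l}B_{\mathcal U}=\sum_{|c|=l}\xi_cu_c$, where

$$\xi_c\ge0,\qquad\sum_{|c|=l}\xi_c=O(\Omega^{18}\sigma_l),\qquad\xi_c=0\ \text{ if }\ \langle\hat y_l,u_c\rangle>2\eta_l.$$

It follows that $|z_l|\le5\Omega^4\sigma_l$ and $|\hat y_l-y_l|=O(\Omega^{-14}\sigma_l)\le\eta_l/2$. Substituting gives $|B|\le\Omega^6$ and $|\nabla B|\le\Omega^{19}$ on $\Theta$.

**Lemma 2.** *Let $\theta\in\Theta$.*

*(i) If $\theta$ knows no node outside $\mathcal U$ whose parent is in $\mathcal U$, then $B$ and $B_{\mathcal U}$ agree on a neighbourhood of $\theta$ in $\Theta$, as do their gradients.*

*(ii) If the vector $q$ of C3 for $B$ has $q_N>0$, then $\theta$ knows the goal.*

*Proof.* Let $(z,\hat y)$ be the minimizer for any admissible set of nodes. Suppose $\theta$ does not know a node $c$ of depth $l$ with parent $v$. By C3, $\langle\hat y_l,u_c\rangle<\eta_l$, so $c$ incurs its full penalty. By C1, every $a\in\mathcal T_c$ satisfies

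$$U_a(z,\hat y)-U_v(z,\hat y)\le O(L\Omega^4\sigma_l^2)-\Omega^5\sigma_l^2<0.$$

This proves (ii).

For (i), take $a\notin\mathcal U$ and apply this inequality to the first node $c$ outside $\mathcal U$ on the path to $a$. It shows that the objectives defining $B$ and $B_{\mathcal U}$ coincide at the minimizer of the latter. The first objective is everywhere at least the second, so the minima are equal. The hypothesis is an open condition on $\theta$, and $\Theta$ is convex with nonempty interior, so the gradients agree too. $\square$

### B.3 Every Fixed Point Knows the Goal

**Lemma 3.** *Assume $|\langle u_a,u_c\rangle|\le\Omega^{-26}$ for $a\ne c$. Let $\tau\in[1,4]$, let $w$ be a probability vector, and let $\theta_i\in\Theta$. Put*

$$\hat\delta=-A\sum_iw_i\Phi(\theta_i),\qquad\hat g_i=\nabla_\theta\big[\langle\hat\delta,\Phi(\theta)\rangle+\tau B(\theta)\big]_{\theta=\theta_i},\qquad G_i=G(\theta_i,\hat g_i).$$

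*If $\sum_iw_i|G_i|^2\le(\Omega^{-15}\sigma_L)^2$, then the units that know the goal have total weight at least $3/4$.*

*Proof.* Let $z_i,\hat y_i,q_i$ be given by C3 at $\theta_i=(x_i,y_i)$. Define the distribution $Q=\sum_iw_iq_i$ on nodes, and let $\bar F=\sum_aQ(a)F_a$.

Call unit $i$ *good* if $|G_i|\le\eta_L$. By Markov's inequality, the other units have total weight at most $\Omega^{-4}$. Call a node $c$ *heavy* if $Q\{a:c\in E(a)\}\ge1/\Omega$.

**Step 1: good units see nearly the same residual.** We have $|\hat\delta_l|\le4\sigma_l$. The $x$-block of $\hat g_i$ is

$$\hat\delta-\tau z_i=\tau\Omega^4(x_i^*-x_i),\qquad\text{where }x_i^*=\sum_aq_{i,a}F_a+\frac{\hat\delta}{\tau\Omega^4}.$$

The point $x_i^*$ is feasible, so (4) with $t=1/(\tau\Omega^4)$ gives $|x_i-x_i^*|\le|G_i|$. Averaging over $i$ yields

$$|\hat\delta_l+A\bar F_l|=O(\Omega^{-4}\sigma_l).\tag{9}$$

Also $|z_i-\hat\delta/\tau|\le\Omega^4|G_i|$, so every good unit satisfies

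$$|z_{i,l}+A\bar F_l/\tau|=O(\Omega^{-4}\sigma_l).\tag{10}$$

**Step 2: good units pay no penalty for heavy nodes.** Let $i$ be good, and let $c$ be heavy with depth $l$. We claim that $\langle\hat y_{i,l},u_c\rangle>2\eta_l$. By (9),

$$\langle\hat\delta^{\rm key}_l,u_c\rangle\ge\Omega^{-2}\sigma_l(\Omega^{-1}-2\Omega^{-26})-O(\Omega^{-4}\sigma_l)\ge\tfrac12\Omega^{-3}\sigma_l.$$

The $y_l$-block of $\hat g_i$ is $g=\Omega^{-4}\hat\delta_l^{\rm key}+\tau\sum_{|c'|=l}\xi_{c'}u_{c'}$. By C3 and near-orthogonality,

$$\langle g,u_c\rangle\ge\tfrac12\Omega^{-7}\sigma_l-O(\Omega^{-8}\sigma_l).\tag{11}$$

Let $G$ be the same block of $G_i$, and put $y^+=y_{i,l}+G$. Then $|G|\le\eta_l$ and $|y^+-\hat y_{i,l}|\le2\eta_l$. Since $y^+$ is the projection of $y_{i,l}+g$ onto a ball, we have $g-G=\vartheta y^+$ with $\vartheta\ge0$, and $\vartheta=0$ unless $|y^+|=\sigma_l$.

Whenever $\xi_{c'}>0$, C3 gives $\langle y^+,u_{c'}\rangle\le4\eta_l$. Hence

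$$\vartheta\sigma_l^2=\langle g-G,y^+\rangle\le O(\sigma_l^2)+4\tau\eta_l\sum_{c'}\xi_{c'}=O(\Omega^5\sigma_l^2).$$

If the claim failed, we would have $\langle g,u_c\rangle\le\eta_l+4\vartheta\eta_l=O(\Omega^{-8}\sigma_l)$, contradicting (11).

**Step 3: the mixture concentrates on one child.** Let $v$ be an internal node of depth $l-1$ with $Q(\mathcal T_v)\ge3/4$, such that $v[1],\dots,v[l-1]$ are heavy. Every node of $\mathcal T_v$ broadcasts the key of some child of $v$, so some child is heavy. Let $v'$ be the last heavy child. We claim that

$$Q(\mathcal T_{v'})\ge Q(\mathcal T_v)-(b+1)/\Omega.\tag{12}$$

Split $\mathcal T_v$ into $\mathcal D=\{a\in\mathcal T_v:a<v'\}$, the subtree $\mathcal T_{v'}$, and the union $\mathcal L$ of the subtrees of later children. Those children are not heavy, so $Q(\mathcal L)\le b/\Omega$. It remains to show that $Q(\mathcal D)\le1/\Omega$.

For $a\in\mathcal D$, define the gain from moving to $v'$ as

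$$\Delta(a)=\tau^{-1}\langle A\bar F^{\rm pos},F_a^{\rm pos}-F_{v'}^{\rm pos}\rangle+h_{v'}-h_a.$$

We bound its average from both sides.

*Upper bound.* Suppose $i$ is good and $q_{i,a}>0$. Then $U_a\ge U_{v'}$ at $(z_i,\hat y_i)$, and Step 2 gives $\operatorname{pen}_{v'}(\hat y_i)=0$. Thus

$$\langle z_i,F_{v'}-F_a\rangle+h_{v'}-h_a\le0.$$

By (10) and C1, replacing $z_i$ by $-A\bar F/\tau$ changes the left side by $O(L\Omega^{-4}\sigma_l^2)$. Dropping the key parts then changes it by $O(L\Omega^{-4}\sigma_l^2/\rho)$. So $\Delta(a)\le O(\Omega^{-3}\sigma_l^2)$. For the remaining units, of weight at most $\Omega^{-4}$, we use $\Delta(a)=O(L\sigma_l^2)$. Altogether,

$$\sum_{a\in\mathcal D}Q(a)\Delta(a)\le O(\Omega^{-3}\sigma_l^2).\tag{13}$$

*Lower bound.* In the rest of this step, $F$ denotes position parts only. Put

$$Y=\sum_{a\in\mathcal D}Q(a)(F_a-F_{v'}).$$

This vector lives on levels $j\ge l$ and involves only keys of nodes in $\mathcal D$. We expand $\langle A\bar F,Y\rangle=\sum_{a'}Q(a')\langle AF_{a'},Y\rangle$. Up to a total error $O(L\Omega^{-26}\sigma_l^2)$ from products of distinct keys, the terms are as follows.

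- Nodes $a'\notin\mathcal T_v$ involve no key of $\mathcal D$, and contribute zero.
- For $a'\in\mathcal T_{v'}$, the difference $F_{a'}-F_{v'}$ involves no key of $\mathcal D$. These nodes contribute $Q(\mathcal T_{v'})\langle AF_{v'},Y\rangle$.
- Nodes $a'\in\mathcal L$ share a key with $Y$ only at level $l$. They contribute at least $-2Q(\mathcal L)Q(\mathcal D)\sigma_l^2$.
- Nodes $a'\in\mathcal D$ contribute exactly $\langle AY,Y\rangle+Q(\mathcal D)\langle AF_{v'},Y\rangle$, and $\langle AY,Y\rangle\ge0$.

With $t=Q(\mathcal D\cup\mathcal T_{v'})/\tau\in[1/8,1]$, we obtain

$$\sum_{a\in\mathcal D}Q(a)\Delta(a)\ge\sum_{a\in\mathcal D}Q(a)\Big[t\langle AF_{v'},F_a-F_{v'}\rangle+h_{v'}-h_a\Big]-\frac{2b}\Omega Q(\mathcal D)\sigma_l^2-O(\Omega^{-25}\sigma_l^2).$$

For $a=v$, the bracket equals $(2-t)\chi\sigma_l^2\ge\chi\sigma_l^2$. For every other $a\in\mathcal D$, (7) shows that it is at least

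$$\Big(\frac\mu8-\frac{2\chi\rho}{1-\rho}\Big)\sigma_l^2=\frac\mu{16}\sigma_l^2.$$

Both bounds exceed $3b\sigma_l^2/\Omega$. Comparing with (13) gives $Q(\mathcal D)=O(\Omega^{-2})\le1/\Omega$, which proves (12).

**Step 4: only the goal is self-consistent.** Start at the root and repeatedly pass to the last heavy child. Since $L(b+1)/\Omega\le1/4$, Step 3 applies at every internal node visited. We arrive at a leaf $v$ with $Q(v)\ge3/4$.

If $v\ne N$, then $v+1\in E(v)$ is heavy. It is also a later sibling of $v$ or of the parent of $v$, which contradicts the choice of last heavy children. Hence $Q(N)\ge3/4$, and Lemma 2(ii) completes the proof. $\square$

### B.4 Embedding in a Markov Chain

Choose $\zeta\in(0,1)$ and an $\ell$-th root of unity $\omega$ with $\omega^2\ne1$, such that $m=M(\zeta\omega)$ has positive argument. We use $\psi=\arg m$ in the construction. Let

$$n_1=LK(b+1),\qquad n_2=LK+1,\qquad\mathcal S=\mathbb Z_\ell\times\{1,\dots,n_1\}\times\{0,\dots,n_2\}.$$

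With probability $\zeta$, the first coordinate increases by one and the second stays fixed. Otherwise both are redrawn uniformly. The third coordinate is redrawn uniformly at every step. This chain is ergodic, with uniform stationary distribution.

Define a linear map $\iota:X\oplus\mathbb R\to\mathbb R^{\mathcal S}$ as follows. The position parts, viewed as a vector $\xi\in\mathbb C^{n_1}$, are sent to the function

$$(k,j,\cdot)\mapsto\sqrt{2n_1/|m|}\,\operatorname{Re}(\xi_j\omega^k).$$

The key parts and the last coordinate are sent isometrically to the mean-zero functions of the third state coordinate. These two ranges are orthogonal. On the first, $P$ multiplies $\xi$ by $\zeta\omega$, so $M$ multiplies it by $m$. On the second, $P=0$ and $M=I$. Consequently,

$$\langle M\iota(x,t),\iota(x',t')\rangle=\langle Ax,x'\rangle+tt'.\tag{14}$$

Moreover, $|\iota(v)(s)|\le\sqrt{2|\mathcal S|/|m|}\,|v|$ for all $v$ and $s$. With $Z=\Omega^{70}\sqrt{2|\mathcal S|/|m|}$, define

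$$f_\theta=Z^{-1}\iota\Big(\Phi(\theta),\frac{B(\theta)-\Omega^6}{\Omega^4}\Big),\qquad r=V_\pi=Z^{-1}\iota(0,\Omega^4).$$

Here $r=V_\pi$ is consistent because $Pr=0$. Assumptions 1 and 2 follow from C2 and C3. Only $f$ depends on the keys.

**Lemma 4.** *Assume the keys are nearly orthogonal as in Lemma 3. Suppose a network with nonnegative weights of total mass $\bar w\in[1/2,1]$ satisfies (3) with*

$$\varepsilon\le\varepsilon_*:=\frac{\sigma_L}{4Z^2\Omega^{15}}.$$

*Then at least $3/4$ of its mass is on units that know the goal.*

*Proof.* Form $\hat\delta$ and the mean $\bar B$ of the values $B(\theta_i)$ using the normalized weights $w_i/\bar w$. By (14), $g_i=\bar wZ^{-2}\hat g_i$ with

$$\tau=\frac1{\bar w}+\frac{\Omega^6-\bar B}{\Omega^8}\in[1,4].$$

By (4), $\sum_i(w_i/\bar w)|G(\theta_i,\hat g_i)|^2\le8Z^4\varepsilon^2$, so Lemma 3 applies. $\square$

### B.5 Proof of Theorem 1

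Take $K=\lceil\Omega^{54}\ln(2W)\rceil$, and draw the keys independently and uniformly from $\{\pm K^{-1/2}\}^K$. If $|y|\le1$ and $y$ is independent of $u_c$, Hoeffding's inequality gives

$$\Pr\big(|\langle y,u_c\rangle|\ge\Omega^{-26}\big)\le p_0:=2(2W)^{-\Omega^2/2}.\tag{15}$$

Consider an algorithm with $T<N$ rounds. Simulate it by answering round $t$ with $B_{\{0,\dots,t-1\}}$ in place of $B$. Those answers depend only on $u_0,\dots,u_t$. So the queries of round $t$ are independent of $u_t,\dots,u_N$, and the output is independent of $u_N$.

By (15), a union bound and Markov's inequality, all of the following hold except with probability at most $7N^2Wp_0$.

- The keys are nearly orthogonal as in Lemma 3.
- For each $t$, no query of round $t$ knows a node $c\ge t$.
- Less than $3/4$ of the output's mass is on units that know the goal.

The last item bounds an expected fraction of mass, so it does not depend on the width. Since $N\le e^\Omega$, the exceptional probability is below $1/10$.

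Outside the exceptional event, Lemma 2(i) shows that the simulation coincides with the real run. Lemma 4 then shows that the output is not an $\varepsilon_*$-fixed point. Averaging over the keys gives an instance on which the algorithm succeeds with probability below $1/10$. Therefore **at least $b^L$ rounds are needed whenever $\varepsilon\le\varepsilon_*$.** It remains to choose parameters.

**Part (a).** Choose $2/p<\beta<\beta'<\min(1,2/q)$. The admissible points $\zeta\omega$ are dense in the unit disc, so by (6) we can arrange $\psi>(1-\beta)\pi/2$. Since $\rho\ge\mu/33$, Lemma 1 gives a constant $b$ with $\rho\ge b^{-\beta'}$.

Take $L=\lceil q\log_b(1/\varepsilon)\rceil$. Then $b^L\ge\varepsilon^{-q}$ and $\sigma_L\ge\varepsilon^{q\beta'/2}$, where $q\beta'/2<1$. The quantities $\Omega$, $K$, $|\mathcal S|$ and $Z$ are polylogarithmic in $1/\varepsilon$. Hence $\varepsilon\le\varepsilon_*$ for all small $\varepsilon$.

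**Part (b).** When counting queries, we may take $W=1$. Choose

$$\ell=\lceil\sqrt H\rceil,\qquad\omega=e^{-2\pi\mathrm i/\ell},\qquad\zeta=\gamma,\qquad b=2,\qquad\beta=1.$$

Up to absolute constant factors, $m=1-\gamma^2\omega$ has real part $H^{-1}$ and imaginary part $H^{-1/2}$. So $\chi$ and $|m|$ are of order $H^{-1/2}$, and $\mu=\psi^2/5$ is bounded below. It follows that

$$\rho\ge e^{-32\chi/\mu}\ge e^{-C_1/\sqrt H}$$

for an absolute constant $C_1$.

Take $L=\lceil\sqrt H\ln(1/\varepsilon)/C_1\rceil$. Then $\sigma_L\ge\sqrt\varepsilon$ and $2^L\ge\varepsilon^{-c\sqrt H}$. The instance size and $4Z^2\Omega^{15}$ are bounded by a fixed power of $H\ln(1/\varepsilon)$. This power is at most $\varepsilon^{-1/2}$ when $\varepsilon\le H^{-C}$ with $C$ large enough. Hence $\varepsilon\le\varepsilon_*$. $\square$

### B.6 Proof of Theorem 2

Take an SVL instance with $n\ge4$. Use the choices of $\ell,\omega,\zeta,b,\beta$ from part (b), with $H=n^2$ and $L=n$. Then $N\ge T_0$, $\sigma_L$ is bounded below, and $\Omega$ is polynomial in $n$. The parent, depth and digit of a node are computable from its index in polynomial time.

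**Keys.** Give node $a$ the label $\mathrm{Succ}^{\min(a,T_0)}(x_0)$. Let $\mathfrak q\in[\Omega^{81},2\Omega^{81}]$ be prime. Read the $2n+2$ bits of the pair (index, label) as the coefficients of a polynomial over $\mathbb F_{\mathfrak q}$ of degree at most $D=2n+1$. Let $u_a\in\mathbb R^{\mathfrak q^2}$ be $\mathfrak q^{-1/2}$ times the indicator of its graph.

Distinct keys have inner product between $0$ and $D/\mathfrak q\le\Omega^{-26}$. So Lemma 4 applies, with $|\mathcal S|$ and $1/\varepsilon_*$ polynomial in $n$.

**Listing the known nodes.** We use the following consequence of Sudan (1997). Given $n_0\ge D$ and at most $n_0$ distinct points of $\mathbb F_{\mathfrak q}^2$, one can list in polynomial time all polynomials of degree at most $D$ that pass through at least $3\sqrt{Dn_0}$ of them.

Put $t=\Omega^{-13}/2$ and $y=y_l/\sigma_l$, so that $|y|\le1$. Using finite precision, select a set of coordinates that contains all those where $y\ge t/(2\sqrt{\mathfrak q})$, and only ones where $y\ge t/(4\sqrt{\mathfrak q})$. It has at most $16\mathfrak q/t^2$ elements.

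If $\langle y,u_c\rangle\ge t$, the selected coordinates contribute at least $t/2$ to this inner product. By Cauchy–Schwarz, the polynomial of $c$ passes through at least $t^2\mathfrak q/4$ of them. This exceeds Sudan's threshold, by the choice of $\mathfrak q$. Filtering the candidates with $\mathrm{Ver}$ gives a polynomial-size list of correctly labelled nodes that contains every node known by $\theta$.

**Evaluating the unit.** Let $\mathcal U$ consist of the root and those listed nodes whose non-root ancestors are all listed. By Lemma 2(i), it suffices to evaluate $B_{\mathcal U}$ and its gradient. For $a\in\mathcal U$, the function $U_a$ is determined by the listed labels and at most one call to $\mathrm{Succ}$.

Problem (8) is then a strongly convex problem of polynomial size with a polynomially bounded minimizer. The ellipsoid method finds this minimizer to any number of bits in polynomial time, and C3 gives the gradient. The instance is therefore explicit.

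Finally, by Lemma 4, every $\varepsilon_*$-fixed point contains a unit that knows the goal. Running the listing procedure on each of its units recovers $\mathrm{Succ}^{T_0}(x_0)$. $\square$

### B.7 Proof of Corollary 1

Append to the state a fair sign $h$, redrawn at every step. With $t=\nu/8$, use the unit $\tilde f_\theta=h/2+tf_\theta$, and take $\tilde V_\pi=h/2+tV_\pi$ as both reward and value function. Assumptions 1 and 2 still hold.

Let $w$ be the regularized head, and put

$$\tilde V=\sum_iw_i\tilde f_{\theta_i},\qquad\bar w=\sum_iw_i,\qquad\delta=M\Big(V_\pi-\sum_iw_if_{\theta_i}\Big).$$

By (16) below, $\|M\|\le2$ and $\langle Mv,v\rangle\ge0$. Therefore

$$\nu|w|_1^2\le\nu n|w|^2=\langle M(\tilde V_\pi-\tilde V),\tilde V\rangle\le2|w|_1,$$

so $|w|_1\le2/\nu$. The head equations read

$$\nu nw_i=\frac{1-\bar w}4+c_i,\qquad c_i=t^2\langle\delta,f_{\theta_i}\rangle,\qquad|c_i|\le\frac{6t^2}\nu\le\frac\nu{10}.$$

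Let $\bar c$ be the average of the $c_i$. Averaging the equations gives $\bar w=(1+4\bar c)/(1+4\nu)\in[0.6,1]$, and then $nw_i=\bar w+(c_i-\bar c)/\nu>0$.

The new update directions are $t^2g_i$. By (4), an $\varepsilon$-fixed point for $\tilde f$ therefore satisfies the hypothesis of Lemma 4 at accuracy $64\varepsilon/\nu^2$. Both parameter choices in B.5 absorb this factor. $\square$

## C PROOF OF THE UPPER BOUND

Since $\|I-M\|\le\gamma(1-\lambda)/(1-\gamma\lambda)\le1$,

$$\|M\|\le2,\qquad\|Mv\|^2\le2\langle Mv,v\rangle.\tag{16}$$

The operator $(P-\gamma\lambda I)(I-\gamma\lambda P)^{-1}$ is a contraction, because

$$\|(I-\gamma\lambda P)v\|^2-\|(P-\gamma\lambda I)v\|^2=(1-\gamma^2\lambda^2)(\|v\|^2-\|Pv\|^2)\ge0.$$

Put $\alpha=2/p$. By (6), for every nonzero complex $v$, the Hermitian product $\langle Mv,v\rangle_{\mathbb C}$ has argument at most $\arcsin\kappa=(1-\alpha)\pi/2$ in absolute value.

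**Lemma 5.** *Let $v_0,\dots,v_T$ satisfy $\|v_j\|\le2$ and $\langle Mv_j,v_k-v_j\rangle\ge0$ for $k<j$. Put $\Delta_j=v_j-v_{j-1}$ and $b_j=-\langle Mv_j,\Delta_j\rangle\ge0$. Then*

$$\sum_{j=1}^T\Big(\tfrac12\langle M\Delta_j,\Delta_j\rangle+b_j\Big)\le22\,p\,T^{1-\alpha}.$$

*Proof.* Extend the sequence by zero, take the coefficients (5) with $\beta=\alpha$, and define

$$\Sigma=\sum_j\Big\langle Mv_j,\;v_j-\sum_{n\ge1}a_nv_{j-n}\Big\rangle .$$

The hypothesis, together with $a_1=\alpha$ and $\langle Mv_j,v_j\rangle\le8$, gives

$$\Sigma\le8\sum_{j=0}^T\sum_{n>j}a_n-\alpha\sum_{j=1}^Tb_j .$$

The double sum is the coefficient of $z^T$ in $(1-z)^{\alpha-2}$. This coefficient equals $\prod_{n=1}^T(1+\frac{1-\alpha}n)$, which is at most $eT^{1-\alpha}$.

For a lower bound, let $\hat v(u)=\sum_jv_je^{\mathrm iju}$ and $R(u)=\langle M\hat v(u),\hat v(u)\rangle_{\mathbb C}$. Parseval's identity gives

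$$\Sigma=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\Big[\overline{(1-e^{\mathrm iu})^\alpha}\,R(u)\Big]\,du.$$

The argument of the product is at most $\alpha(\pi-|u|)/2+(1-\alpha)\pi/2=\pi/2-\alpha|u|/2$ in absolute value. Also $\sin(\alpha|u|/2)\ge\frac\alpha2|1-e^{\mathrm iu}|$. So the integrand is at least

$$\tfrac\alpha2|1-e^{\mathrm iu}|^{1+\alpha}|R(u)|\ge\tfrac\alpha4|1-e^{\mathrm iu}|^2\operatorname{Re}R(u).$$

Applying Parseval's identity again gives $\Sigma\ge\frac\alpha4\sum_{j=1}^T\langle M\Delta_j,\Delta_j\rangle$. Combining the two bounds and multiplying by $2/\alpha=p$ proves the lemma, since $8e<22$. $\square$

*Proof of Theorem 3.* Consider Algorithm 1 run without stopping, and let $\mathcal E_t$ be the left side of (3) at step $t$. The list only grows, so $v_t=V_t-V_\pi$ satisfies the hypothesis of Lemma 5.

Since $\|\delta_t\|\le4$, the map $\theta\mapsto\langle\delta_t,f_\theta\rangle$ has a $4$-Lipschitz gradient. By (4), the step from $\theta_i$ to $\theta_i+\frac14G(\theta_i,g_i)$ increases this map by at least $|G(\theta_i,g_i)|^2/8$. It changes $f_{\theta_i}$ by at most $|G(\theta_i,g_i)|/4$ in norm.

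Let $\bar f$ be the average of the $W$ units appended at step $t$. Conditionally on the past,

$$\mathbb E\langle\delta_t,\bar f-V_t\rangle\ge\frac{\mathcal E_t}8,\qquad\mathbb E\|\bar f-V_t\|^2\le\frac{\mathcal E_t}{16}+\frac1W.$$

The next fast step ensures $\langle\delta_{t+1},\bar f-V_{t+1}\rangle\le0$. Using Young's inequality and (16),

$$\langle\delta_t,\bar f-V_t\rangle\le\langle M\Delta_{t+1},\bar f-V_t\rangle+b_{t+1}\le\|\bar f-V_t\|^2+\tfrac12\langle M\Delta_{t+1},\Delta_{t+1}\rangle+b_{t+1}.$$

Taking expectations, summing over $t$ and applying Lemma 5 gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E_t\le\frac{16}W+352\,p\,T^{-2/p}.$$

For the stated $W$ and $T$, the right side is at most $\varepsilon^2/5$. By Markov's inequality, with probability at least $4/5$ some $\mathcal E_t$ with $t<T$ is at most $\varepsilon^2$. $\square$
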